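# Invariance & Few Targets: Sharp Rates for Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bing et al. showed that the invariant predictor of a target does not determine the target's latent causes, even when the causal mechanism is linear. They considered whether other constraints on the mechanism could do better, and suggested using as many targets as latent variables. We determine how much any such constraint can achieve. Consider $d$ latent variables, a $\beta$-smooth mixing and an $\alpha$-smooth mechanism with fewer than $d$ targets. We prove that the minimax error in recovering the representation from $n$ samples is at least of order $(\log n/n)^{\beta/(2\beta\gamma+d)}$, where $\gamma=\alpha$ for $\alpha\le1$ and $\gamma=\beta/(\beta+1-\alpha)$ for $1<\alpha<\beta$. This holds for every mechanism, even if it is known and the environments are chosen adaptively. For non-integer $\alpha$, an arbitrarily small random perturbation of any mechanism attains the bound with one scalar target. For $\alpha\ge\beta$, recovery is impossible.

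## 1 Introduction

Suppose that a target $Y=f(\mathbf Z)+\varepsilon$ has $d$ latent causes, observed through $\mathbf X=g(\mathbf Z)$. Bing, Wahl, Ninad and Runge [4] proved that minimizing the worst-case risk over all do-interventions on $\mathbf Z$ determines $f\circ g^{-1}$ but not $g$. They raised the possibility that restricting $f$ would remove the ambiguity, showed that linearity does not, and pointed to $\dim Y\ge d$ as a remedy.

Existing positive results use many tasks [10, 13], or one task together with strong conditions on the latent distribution and the mixing [1]. They leave open what the best constraint on $f$ can deliver, and what it costs to have too few targets.

We answer both questions for Hölder classes. With $k$ targets and a known mechanism, the best achievable error is $(\log n/n)^{\beta/(2\beta\gamma+d)}$, with $\gamma$ as follows. At integer $\alpha$ our bounds determine the exponent but not the logarithmic factor.

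| | $\alpha\le1$ | $1<\alpha<\beta$ | $\alpha\ge\beta$ |
|---|---|---|---|
| $1\le k<d$ | $\gamma=\alpha$ | $\gamma=\dfrac{\beta}{\beta+1-\alpha}$ | no consistent estimator |
| $k\ge d$ | $\gamma=\alpha$ | $\gamma=1$ | $\gamma=1$ |

The entries $\gamma=1$ give the classical rate for regression on noisy observations of $\mathbf Z$ itself [16]. We are not aware of earlier minimax rates for recovering a nonlinear mixing from fewer than $d$ targets.

We make three contributions.

- We prove a lower bound for every individual mechanism, and hence for every constraint on the mechanism.
- We show that a randomly perturbed scalar mechanism attains it. Thus $d-1$ targets allow no better rate than one, and for $\alpha<1$ one target can beat noisy observations of all the latent variables.
- We find the exact rate when the mechanism is known only up to a smoother term, and the exact exponent with which near-optimal solutions of the robust problem of [4] approach the causal representation.

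## 2 Problem setting

**Notation.** We write $\|u\|_0$ for the sup norm. For $a>0$ and $m=\lceil a\rceil-1$, the norm $\|u\|_a$ of $C^a$ adds the sup norms of the derivatives up to order $m$ and the $(a-m)$-Hölder seminorm of $D^mu$. In particular, $C^1$ means Lipschitz. Constants $c,C>0$ may depend on the dimensions, the smoothness parameters, the radius $L$ below and the mechanism. A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$.

We use four standard facts on cubes and on $\mathbb R^d$ [6, Appendix A].

- **(H1)** $\|u\|_1\le C\|u\|_0^{1-1/\beta}\|u\|_\beta^{1/\beta}$ for $\beta>1$.
- **(H2)** $\|uv\|_a\le C(\|u\|_a\|v\|_0+\|u\|_0\|v\|_a)$.
- **(H3)** If $\|\varphi\|_1$ is bounded, then $\|u\circ\varphi\|_a\le C\|u\|_a(1+\|\varphi\|_{\max(a,1)})$. For $a>1$, a $C^a$ map with invertible derivative has a local $C^a$ inverse.
- **(H4)** If $u\in C^\alpha(\mathbb R^d)$, $\alpha>1$ and $0<t\le1$, there is a smooth $u^t$ with $\|D(u-u^t)\|_0\le Ct^{\alpha-1}$ and $\|Du^t\|_a\le Ct^{\alpha-1-a}$ for $a\ge\alpha-1$.

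**Data generating process.** We use the model of [4] with $d\ge2$ latent variables, $k$ targets and $\dim\mathbf X=d$. Fix $\beta>1$ and $\mathcal X=[0,1]^d$. The encoder $\varphi=g^{-1}$, restricted to $\mathcal X$, belongs to
$$\Phi=\{\varphi:\mathcal X\to\mathbb R^d:\ \|\varphi\|_\beta\le L,\ \ |\varphi(x)-\varphi(x')|\ge|x-x'|/L\ \text{ for all }x,x'\}.$$
We take $L$ large enough that $\Phi$ contains a $C^\beta$-neighbourhood of the identity.

Under $\mathrm{do}(\mathbf Z=\mathbf a)$, the learner sees $x=g(\mathbf a)$ but not $\mathbf a$. We therefore index environments by $x\in\mathcal X$. A *procedure* selects $X_1,\dots,X_n\in\mathcal X$, possibly adaptively and at random, and observes
$$Y_i=f(\varphi(X_i))+\varepsilon_i,\qquad\varepsilon_i\overset{\text{iid}}\sim N(0,I_k).$$
It then returns an encoder $\hat\varphi$.

The mechanism is known to lie in a class $\mathcal F$. The strongest possible constraint is $\mathcal F=\{f\}$. We also consider $\mathcal F=f+\mathcal S_\sigma$, where $\mathcal S_\sigma=\{s:\mathbb R^d\to\mathbb R^k:\|s\|_\sigma\le L\}$.

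**Objective.** As in [4], permutation and rescaling of the latent variables do not count as errors.

**Definition 1 (Recovery error).** Let
$$\ell(\hat\varphi,\varphi)=\inf_{\mathbf D,\mathbf P}\|\mathbf{DP}\hat\varphi-\varphi\|_0,$$
where $\mathbf D$ is an invertible diagonal matrix and $\mathbf P$ is a permutation matrix. Define
$$R_n(\mathcal F)=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F,\ \varphi\in\Phi}\mathbb E\,\ell(\hat\varphi,\varphi),$$
$$\Omega(\epsilon;\mathcal F)=\sup\{\ell(\hat\varphi,\varphi):f,\hat f\in\mathcal F,\ \varphi,\hat\varphi\in\Phi,\ \|\hat f\circ\hat\varphi-f\circ\varphi\|_0\le\epsilon\}.$$

The worst-case squared prediction error of $(\hat f,\hat\varphi)$ over our environments is $k+\|\hat f\circ\hat\varphi-f\circ\varphi\|_0^2$. Hence $\Omega(\epsilon;\mathcal F)$ is the largest error of an $\epsilon^2$-optimal solution of the robust problem in [4]. Both quantities increase with $\mathcal F$.

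For $0<\alpha<\sigma\le\beta$, put
$$\gamma_\sigma=\begin{cases}\alpha,&\alpha\le1,\\[2pt]\dfrac{\sigma}{\sigma+1-\alpha},&\alpha>1,\end{cases}\qquad\qquad r_n(\gamma)=\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta\gamma+d)}.$$

## 3 Limits that hold for every mechanism

Our alternative encoders will fix the corners $e_1,\dots,e_d$ of the cube. This prevents a linear map from hiding their differences.

**Lemma 1.** *If $\varphi,\varphi'\in\Phi$ fix $e_1,\dots,e_d$, then $\ell(\hat\varphi,\varphi)+\ell(\hat\varphi,\varphi')\ge c\|\varphi-\varphi'\|_0$ for every $\hat\varphi$.*

*Proof.* Suppose that $\|\mathbf M\hat\varphi-\varphi\|_0\le\epsilon$ and $\|\mathbf M'\hat\varphi-\varphi'\|_0\le\epsilon$ for invertible matrices $\mathbf M,\mathbf M'$. Since $\|\varphi-\varphi'\|_0\le2L$, we may assume that $\epsilon$ is small. Evaluation at the corners gives $\mathbf M'\mathbf M^{-1}(I+O(\epsilon))=I+O(\epsilon)$. Thus $\mathbf M'\mathbf M^{-1}=I+O(\epsilon)$, and $\|\varphi-\varphi'\|_0\le C\epsilon$. ∎

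### 3.1 Smooth mechanisms do not identify the representation

Let $k<d$, and let $f$ be $C^a$, $a>1$, on an open subset of $(0,1)^d$. Choose a point $z^*$ of that set where $Df$ has its largest rank $r\le k$. Take $r$ components of $f$ with independent gradients at $z^*$, and append $d-r$ coordinate functions to obtain a local $C^a$ chart $H=(H_1,\dots,H_d)$.

Near $H(z^*)$, the last $d-r$ partial derivatives of $f\circ H^{-1}$ vanish, since otherwise the rank would exceed $r$. On a small open cube $U\ni z^*$ we therefore have
$$|f(z)-f(z')|\le C\sum_{i\le r}|H_i(z)-H_i(z')|.\tag{1}$$

This constant-rank argument extends the impossibility result for linear mechanisms in [4]. It covers, for example, polynomials, splines and ReLU networks.

**Theorem 1.** *Let $k<d$, and let $f$ be $C^\beta$ on some nonempty open subset of $(0,1)^d$. If $L$ is large enough, depending on $f$, then $\Omega(0;\{f\})>0$ and $\inf_nR_n(\{f\})>0$.*

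*Proof.* Let $S(w)=w+\chi(w)e_d$, where $\chi\ne0$ is smooth, compactly supported in $H(U)$ and small in $C^1$. Set $\Psi=H^{-1}\circ S\circ H$ on $U$ and $\Psi=\mathrm{id}$ elsewhere. This is a $C^\beta$ diffeomorphism, so it lies in $\Phi$ for large $L$. By (1), $f\circ\Psi=f$. The encoders $\mathrm{id}$ and $\Psi$ thus produce the same data, and Lemma 1 applies. ∎

### 3.2 Nearly invisible reparametrizations

If $f$ is less smooth than the mixing, this construction can leave $\Phi$. We instead move along the level sets of a smoothed mechanism, smoothing just enough to stay in $\Phi$. For $f\in C^\alpha(\mathbb R^d;\mathbb R^k)$ we treat three cases together:

- **(a)** any $k$ and $\alpha>0$, with $\mathcal F=\{f\}$ and $\gamma=\min(\alpha,1)$;
- **(b)** $k<d$ and $1<\alpha<\beta$, with $\mathcal F=\{f\}$ and $\gamma=\gamma_\beta$;
- **(c)** any $k$ and $1<\alpha<\sigma\le\beta$, with $\mathcal F=f+\mathcal S_\sigma$ and $\gamma=\gamma_\sigma$.

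In (a) and (b), set $\sigma=\beta$.

**Lemma 2.** *In each case there are an open cube $U\subset(0,1)^d$ and constants $c,C$ such that the following holds for all small $\kappa,\delta>0$. For every open ball $B=B(z_0,\delta^{1/\beta})\subset U$, there are a smooth diffeomorphism $\Psi$ and a function $s$, with $\Psi-\mathrm{id}$ and $s$ compactly supported in $B$, such that*
$$\|\Psi-\mathrm{id}\|_\beta+\|s\|_\sigma\le C\kappa,\qquad|\Psi(z_0)-z_0|\ge c\kappa\delta,\qquad\|(f+s)\circ\Psi-f\|_0\le C\delta^\gamma.$$
*In cases (a) and (b), $s=0$.*

*Proof.* Put $\rho=\delta^{1/\beta}$. In (b) and (c), put $t=\delta^{1/(\sigma+1-\alpha)}$, so that
$$t^{\alpha-1-\sigma}=\delta^{-1},\qquad\delta t^{\alpha-1}=\delta^\gamma.\tag{2}$$

In (a) and (c), let $U=(0,1)^d$ and $N=e_1$. In (b), take $U$ and $H$ from (1). Form $H^t$ by applying (H4) to the components of $H$ that come from $f$, and let $N$ be the generalized cross product
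$$N=\nabla H_1^t\times\dots\times\nabla H_{d-1}^t.$$
For small $t$, we have $c\le|N|\le C$ on $U$. By (H2), (H4) and (2), $\|N\|_\beta\le C/\delta$.

Fix $\chi\in C_c^\infty(B(0,1))$ with $\chi(0)=1$, and define the smooth vector field
$$V(z)=\kappa\delta\,\chi\big((z-z_0)/\rho\big)N(z).$$
Then $\|V\|_0\le C\kappa\delta$, and (H2) gives $\|V\|_\beta\le C\kappa\delta(\rho^{-\beta}+\delta^{-1})\le C\kappa$.

Let $\Psi_\tau$ be the flow of $V$, and put $\Psi=\Psi_1$. For $|\tau|\le1$, Gronwall's inequality bounds $D\Psi_\tau$. Applying (H3) and Gronwall's inequality to $\Psi_\tau-\mathrm{id}=\int_0^\tau V\circ\Psi_{\tau'}\,d\tau'$ then gives $\|\Psi_\tau-\mathrm{id}\|_\beta\le C\kappa$. Also $\|\Psi-\mathrm{id}\|_0\le C\kappa\delta$, and for small $\kappa$,
$$|\Psi(z_0)-z_0|\ge|V(z_0)|-\|DV\|_0\|V\|_0\ge c\kappa\delta.$$

It remains to bound the change in the predictor. In (a), the bound follows from the Hölder or Lipschitz continuity of $f$.

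In (b), $V$ is orthogonal to $\nabla H_i^t$ for $i<d$, so $H_i^t\circ\Psi=H_i^t$. Consequently
$$|H_i\circ\Psi-H_i|=|(H_i-H_i^t)\circ\Psi-(H_i-H_i^t)|\le Ct^{\alpha-1}\delta,$$
and (1) and (2) give the bound.

In (c), let
$$s=f^t\circ\Psi^{-1}-f^t=-\int_0^1(Df^t\,V)\circ\Psi_{-\tau}\,d\tau.$$
By (H2)–(H4), $\|s\|_\sigma\le C(\kappa+\kappa\delta t^{\alpha-1-\sigma})\le C\kappa$. Finally,
$$(f+s)\circ\Psi-f=(f-f^t)\circ\Psi-(f-f^t),$$
which is bounded by $Ct^{\alpha-1}\delta=C\delta^\gamma$. ∎

### 3.3 The lower bound

Placing these perturbations in many disjoint balls gives our main negative result.

**Theorem 2.** *Let $f\in C^\alpha(\mathbb R^d;\mathbb R^k)$ be arbitrary. In each of the cases (a)–(c), for all small $\epsilon$ and all large $n$,*
$$\Omega(\epsilon;\mathcal F)\ge c\,\epsilon^{1/\gamma},\qquad R_n(\mathcal F)\ge c\,r_n(\gamma).$$

*Proof.* Choose $M\ge c\delta^{-d/\beta}$ disjoint balls $B_j\subset U$ of radius $\delta^{1/\beta}$, with perturbations $(\Psi_j,s_j)$ from Lemma 2. For $\omega\in\{0,1\}^M$, set
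$$\varphi_\omega=\mathrm{id}+\sum_j\omega_j(\Psi_j-\mathrm{id}),\qquad f_\omega=f+\sum_j\omega_js_j.$$
Since the supports are disjoint, the Hölder norm of each sum is at most a constant times that of its largest term. Fix $\kappa$ small enough that $\varphi_\omega\in\Phi$ and $f_\omega\in\mathcal F$. Each $\Psi_j$ preserves $B_j$, so
$$f_\omega\circ\varphi_\omega=f+\sum_j\omega_jb_j,\qquad\operatorname{supp}b_j\subset B_j,\qquad\|b_j\|_0\le C\delta^\gamma.$$
Distinct encoders $\varphi_\omega$ are at distance at least $c\delta$. Comparing two of them by Lemma 1, with $\delta=c\epsilon^{1/\gamma}$, proves the bound on $\Omega$.

Lemma 1 also shows that an estimate with error below a small multiple of $\delta$ determines $\omega$. Let $\omega$ be uniform. It suffices to show that no procedure finds $\omega$ with probability above $3/4$ when $\delta=c_*r_n(\gamma)$ and $c_*$ is small.

The rule for selecting $X_i$ does not depend on $\omega$, and the $b_j$ have disjoint supports. The bits are therefore independent under the posterior, with log-odds
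$$\lambda_j=\sum_i\Big(b_j(X_i)\cdot(Y_i-f(X_i))-\tfrac12|b_j(X_i)|^2\Big).$$
The probability of finding all of them is at most $\mathbb E\prod_j(1+e^{-|\lambda_j|})^{-1}$.

With $S_j=\sum_i|b_j(X_i)|^2$, we have $\lambda_j=(\omega_j-\frac12)S_j+\sum_ib_j(X_i)\cdot\varepsilon_i$. The last sum is a martingale with second moment $\mathbb ES_j$. Thus
$$\mathbb E|\lambda_j|\le\tfrac12\mathbb ES_j+\sqrt{\mathbb ES_j}\le\mathbb ES_j+\tfrac12.$$
Since $\sum_jS_j\le Cn\delta^{2\gamma}$, the average $\bar\lambda=M^{-1}\sum_j|\lambda_j|$ satisfies
$$\mathbb E\bar\lambda\le Cn\delta^{2\gamma+d/\beta}+\tfrac12=Cc_*^{2\gamma+d/\beta}\log n+\tfrac12\le\tfrac14\log M$$
for small $c_*$ and large $n$. By Markov's inequality, $\bar\lambda\le\frac12\log M$ with probability at least $1/2$. On that event,
$$\prod_j(1+e^{-|\lambda_j|})\ge\sum_je^{-|\lambda_j|}\ge Me^{-\bar\lambda}\ge\sqrt M.$$
The success probability is therefore at most $1/2+M^{-1/2}$. ∎

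**Known latent distribution.** In case (a), and in case (b) with $k\le d-2$, the bound persists if the intervention values are known to be i.i.d. uniform on the cube. To see this, replace the vector field in Lemma 2 by
$$V=\kappa\delta\,(\nabla\chi)\big((\cdot-z_0)/\rho\big)\times\nabla H_1^t\times\dots\times\nabla H_{d-2}^t,$$
where $\nabla\chi(0)=\nabla H_{d-1}(z^*)$, and $H=H^t=\mathrm{id}$ in case (a). All estimates are unchanged. A cross product of gradients is divergence-free, so the $X_i$ are uniform under every $\omega$, and the same proof applies.

## 4 One target attains the limits

The exponent in Theorem 2 has a simple interpretation. At a scale $t\ge\delta$, a displacement of size $\delta$ changes the mechanism by at most about $\delta t^{\alpha-1}$. For $\alpha<1$, this is largest at $t\approx\delta$. For $\alpha>1$, coarse scales carry more signal, but a $\sigma$-smooth term can cancel $t^\sigma$ of it. The best scale then solves $t^\sigma\approx\delta t^{\alpha-1}$. We now show that typical mechanisms have this much signal in every location and direction.

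Throughout this section, $k=1$, $\alpha$ is not an integer, $\alpha<\sigma\le\beta$ and $\gamma=\gamma_\sigma$.

### 4.1 Typical mechanisms are rough and rigid

Fix $\psi\in C_c^\infty(B(0,1/4))$ with $\int\psi^2=1$ that is orthogonal to all polynomials of degree at most $\beta$. A normalized high derivative of a bump function will do. Define
$$W_tf(z)=\int f(z+ty)\psi(y)\,dy.$$
For $0<a\le\beta$, bounded matrices $A$ and $f\in C^\alpha$, Taylor's theorem gives
$$\Big|\int u(x+tAy)\psi(y)\,dy\Big|\le C\|u\|_at^a,\qquad\|D^mW_tf\|_0\le Ct^{\alpha-m}\quad(m=1,2).\tag{3}$$
For the second bound, move the derivatives onto $\psi$.

**Definition 2 (Rough and rigid mechanisms).** A function $f\in C^\alpha(\mathbb R^d)$ is *rough* if, for some $c_0>0$ and all small dyadic $t$,
$$\frac1{|B|}\int_B|v\cdot\nabla W_tf|^2\ge c_0t^{2\alpha-2}$$
for all unit vectors $v$ and all balls $B$ with centre of norm at most $L$ and radius in $[t\log(1/t),1]$.

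It is *rigid* if any $\varphi,\varphi'\in\Phi$ such that $f\circ\varphi'-f\circ\varphi\in C^a$ for some $a>\alpha$ are equal.

**Lemma 3.** *Let $f_0\in C^\alpha(\mathbb R^d)$ and $\eta>0$ be arbitrary, and let $\xi_{j,m}$ be independent uniform signs. Then*
$$F(z)=f_0(z)+\eta\sum_{j\ge0}2^{-j\alpha}\sum_{m\in\mathbb Z^d}\xi_{j,m}\psi(2^jz-m)\tag{4}$$
*satisfies $\|F-f_0\|_\alpha\le C\eta$, and is almost surely rough and rigid.*

The proof is a union bound over scales and locations, given in Appendix A.

### 4.2 Small reparametrizations are detectable

A *model* is a pair $(s,\varphi)\in\mathcal S_\sigma\times\Phi$, with predictor $h=(f+s)\circ\varphi$. The next lemma is the converse of Lemma 2. It also shows that polynomially many linear statistics suffice to detect a difference.

**Lemma 4.** *Let $f$ be rough. There are $c_1\in(0,1]$, a dyadic $\delta_0$, and families $\mathcal T_\delta$ of at most $\delta^{-C}$ functions on $\mathcal X$, for dyadic $\delta\le\delta_0$, with the following properties.*

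1. *Every $T\in\mathcal T_\delta$ has $\|T\|_0\le C\delta^{-d/\beta}$ and support of volume at most $C\delta^{d/\beta}$.*
2. *If two models satisfy $\delta/2<\|\varphi'-\varphi\|_0\le\delta$, then $\int(h'-h)T\ge c_1\delta^\gamma$ for some $T\in\mathcal T_\delta$.*

*Proof.* We use a small constant $\kappa$, fixed in Step 4. Until then, $c$ and $C$ do not depend on $\kappa$. The notation $o(\cdot)$ refers to $\delta\to0$ with $\kappa$ fixed, uniformly over models.

*Step 1: scales.* Put $\rho=\kappa\delta^{1/\beta}$. Choose a dyadic $t\in(t_*/2,t_*]$, where
$$t_*=\delta/\kappa\quad\text{if }\alpha<1,\qquad t_*=(\kappa\delta)^{1/(\sigma+1-\alpha)}\quad\text{if }\alpha>1.$$
In the second case $1<\sigma+1-\alpha<\beta$. In both cases, for small $\delta$,
$$\delta\le2\kappa t,\qquad t\log(1/t)=o(\rho),\qquad t^\sigma\le\kappa\delta t^{\alpha-1}.\tag{5}$$
If $\alpha>1$, we also have $\delta=o(t)$. For fixed $\kappa$, $\delta t^{\alpha-1}$ is of order $\delta^\gamma$.

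*Step 2: localization.* Let $u=\varphi'-\varphi$ attain its largest norm at $x^*$. Put $u^*=u(x^*)$ and $v=u^*/|u^*|$. Choose $x_0\in\delta\mathbb Z^d$ with $B(x_0,2\rho)\subset\mathcal X$ and $|x_0-x^*|\le C\rho$. By (H1), $\|Du\|_0\le C\delta^{1-1/\beta}$. Hence
$$|u-u^*|\le C\kappa\delta\quad\text{on }B(x_0,2\rho).\tag{6}$$

Let $B=B(x_0,\rho)$. Round the entries of $D\varphi(x_0)^{-1}$, the entries of $v$, and the coefficients of the Taylor polynomial of $\varphi$ at $x_0$ of degree $\lceil\beta\rceil-1$ to multiples of $\delta$. Call the results $A$, $\tilde v$ and $\tilde\varphi$. All these entries and coefficients are bounded by a constant $C_1$. Moreover, $A$ is invertible and $|\tilde\varphi-\varphi|\le C\delta$ on $B$.

On $B(x_0,2\rho)$, both $D\varphi\,A$ and $D\varphi'A$ equal $I+o(1)$. Thus, for $x\in B$ and $|y|\le1/4$,
$$\varphi(x+tAy)=\varphi(x)+ty+o(t),\qquad\varphi'(x+tAy)=\varphi'(x)+ty+o(t).\tag{7}$$

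*Step 3: the signal at scale $t$.* Define
$$J(x)=\int(h'-h)(x+tAy)\psi(y)\,dy.$$
We claim that, for $x\in B$ and $z=\varphi(x)$,
$$|J(x)-u^*\cdot\nabla W_tf(z)|\le(C\kappa+o(1))\,\delta t^{\alpha-1}.\tag{8}$$
The term $s'\circ\varphi'-s\circ\varphi$ is bounded in $C^\sigma$. By (3) and (5), it contributes at most $C\kappa\delta t^{\alpha-1}$ to $J$. It remains to treat $f\circ\varphi'-f\circ\varphi$.

Suppose that $\alpha<1$. By (7) and Hölder continuity, its contribution is
$$W_tf(z+u(x))-W_tf(z)+o(t^\alpha).$$
By (3) and (6), this equals
$$u^*\cdot\nabla W_tf(z)+O(\kappa\delta t^{\alpha-1}+\delta^2t^{\alpha-2})+o(t^\alpha).$$
Since $\kappa t\le\delta\le2\kappa t$, this proves (8).

Suppose that $\alpha>1$. Write $f=\Pi+E$, where $\Pi$ is the Taylor polynomial of degree $\lfloor\alpha\rfloor$ at $z$. The function $\Pi\circ\varphi'-\Pi\circ\varphi$ is bounded in $C^\beta$, so it contributes at most $Ct^\beta\le C\kappa\delta t^{\alpha-1}$. For $w,w'\in B(z,t)$, the remainder satisfies
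$$|\nabla E(w)|\le Ct^{\alpha-1},\qquad|\nabla E(w)-\nabla E(w')|\le Ct^{\alpha-1}\Big(\frac{|w-w'|}t\Big)^{\min(1,\alpha-1)}.$$
At $x'=x+tAy$, we have
$$E(\varphi'(x'))-E(\varphi(x'))=u(x')\cdot\int_0^1\nabla E\big(\varphi(x')+\tau u(x')\big)\,d\tau.$$
By (7) and $\delta=o(t)$, the argument of $\nabla E$ is $z+ty+o(t)$. Using (6), the right side is therefore $u^*\cdot\nabla E(z+ty)$, up to an error of $(C\kappa+o(1))\delta t^{\alpha-1}$. Since $\psi$ annihilates $\nabla\Pi$,
$$\int\nabla E(z+ty)\psi(y)\,dy=\nabla W_tf(z).$$
This again proves (8).

*Step 4: the test.* Define the weight
$$G(x)=t^{1-\alpha}\,\tilde v\cdot\nabla W_tf(\tilde\varphi(x)).$$
By (3) and (5), $|G|\le C$, and on $B$ the weight differs from $t^{1-\alpha}v\cdot\nabla W_tf(\varphi(x))$ by at most $C\kappa$.

The map $\varphi$ is open on $B$ and sends $\partial B$ at least $\rho/L$ away from $\varphi(x_0)$. Thus $\varphi(B)$ contains $B(\varphi(x_0),\rho/L)$. Since $|\det D\varphi|\le C$, roughness and (5) give
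$$\frac1{|B|}\int_B\big|t^{1-\alpha}v\cdot\nabla W_tf(\varphi(x))\big|^2dx\ge c.$$
Together with (8) and $|u^*|>\delta/2$, this yields
$$\frac1{|B|}\int_BGJ\ge(c-C\kappa-o(1))\,\delta t^{\alpha-1}.$$
Fix $\kappa$ small, and then $\delta_0$ small. The right side is then at least $c_1\delta^\gamma$. The left side equals $\int(h'-h)T$, where
$$T(x')=\frac1{|B|}\int_BG(x)\,\frac{\psi\big(A^{-1}(x'-x)/t\big)}{t^d|\det A|}\,dx.$$
This function is supported in $B(x_0,2\rho)$ and bounded by $C\rho^{-d}$.

The models enter $T$ only through $(x_0,A,\tilde v,\tilde\varphi)$. Let $\mathcal T_\delta$ contain the functions obtained from all such tuples with entries in $\delta\mathbb Z\cap[-C_1,C_1]$, invertible $A$ and $B(x_0,2\rho)\subset\mathcal X$. There are at most $\delta^{-C}$ of them, and all satisfy property 1. ∎

### 4.3 The matching upper bound

**Theorem 3.** *Let $f$ be rough and rigid. For all small $\epsilon$ and all large $n$,*
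$$\Omega(\epsilon;f+\mathcal S_\sigma)\le C\epsilon^{1/\gamma_\sigma},\qquad R_n(f+\mathcal S_\sigma)\le Cr_n(\gamma_\sigma).$$
*The second bound is attained with independent uniform $X_i$. In particular, for every $f_0$ and $\eta$, the scalar mechanism (4) almost surely satisfies*
$$R_n(\{F\})\asymp r_n(\gamma_\beta),\qquad R_n(F+\mathcal S_\sigma)\asymp r_n(\gamma_\sigma).$$

*Proof.* We first separate distant models. Restrict each $s$ to $\{|z|\le L\}$. By the Arzelà–Ascoli theorem, the pairs of models with $\|\varphi'-\varphi\|_0\ge\delta_0$ form a compact set in the sup norm, on which $h'-h$ varies continuously. Rigidity implies $h'\ne h$ for every such pair. A finite subcover gives a finite family $\mathcal T_*$ of bounded functions such that each pair has $\int(h'-h)T>1$ for some $T\in\mathcal T_*$.

If $\|h'-h\|_0\le\epsilon$ and $\epsilon$ is small, these tests force $\|\varphi'-\varphi\|_0<\delta_0$. The tests in Lemma 4 have bounded $L^1$ norm, so $c_1\|\varphi'-\varphi\|_0^\gamma\le C\epsilon$. This proves the bound on $\Omega$.

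For estimation, use the tests in $\mathcal T_*$ with margin $\mu_T=1$, and those in $\mathcal T_\delta$ with margin $\mu_T=c_1\delta^\gamma$. Here $\delta$ ranges over the dyadic numbers in $[C_2r_n(\gamma),\delta_0]$, and $C_2\ge1$ will be chosen large. There are at most $n^C$ tests, with $C$ independent of $C_2$. Put
$$\hat m(T)=\frac1n\sum_iY_iT(X_i).$$
From a fixed dense sequence of models, select the first whose predictor $h'$ satisfies $|\int h'T-\hat m(T)|\le\mu_T/3$ for all tests, and return its encoder. If there is none, return the identity.

Let $h$ be the true predictor. Since $h$ is bounded and the noise is Gaussian, property 1 of Lemma 4 gives
$$\mathbb E|YT(X)|^q\le q!\,C^q\delta^{-(q-1)d/\beta}\qquad(T\in\mathcal T_\delta,\ q\ge2).$$
Bernstein's inequality therefore yields
$$\mathbb P\Big(\Big|\hat m(T)-\int hT\Big|>\frac{\mu_T}4\Big)\le2e^{-cn\delta^{2\gamma+d/\beta}}\le2n^{-cC_2^{2\gamma+d/\beta}}.$$
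For $T\in\mathcal T_*$, this probability is at most $2e^{-cn}$. With $C_2$ large, all deviations are at most $\mu_T/4$ except with probability $n^{-\beta}\le r_n(\gamma)$.

On that event a model is selected, by density, and it satisfies $|\int(h'-h)T|<\mu_T$ for every test. Lemma 4 and the choice of $\mathcal T_*$ then force $\|\hat\varphi-\varphi\|_0\le C_2r_n(\gamma)$. On the complement, the loss is at most $2L$. This proves the risk bound.

The last assertion follows from Lemma 3, Theorem 2 and $\{F\}\subset F+\mathcal S_\beta$. ∎

This completes the table in the introduction. Padding $F$ with zeros covers $k>1$. For the entries $\gamma=1$, take $f(z)=(z,0)$ on $\{|z|\le L\}$ and use the sup-norm regression rate $r_n(1)$ for $\beta$-Hölder functions [16]. For integer $\alpha<\beta$, applying Theorem 3 with a slightly larger $\alpha$ matches Theorem 2 up to an arbitrarily small power of $n$.

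### 4.4 Practical considerations

The value of additional targets depends on the smoothness of the mechanism. For $d=\beta=2$, two linear targets give the exponent $1/3$. One target gives $1/2$ when $\alpha=1/2$, and $3/11$ when $\alpha=3/2$. As $\alpha$ increases to $2$, the exponent tends to $1/5$, and at $\alpha=2$ consistency is lost.

The advantage of $k\ge d$ also depends on knowing the mechanism. For $\alpha<\beta$, case (c) shows that an unknown $\beta$-smooth term removes it: no fixed number of targets then improves on the best single target.

The lower bounds extend to $\dim\mathbf X>d$ by padding the observations with zeros. The upper bound is an existence result. It requires the roughest part of the mechanism to be known, its constants depend on $\eta$, and we do not claim that its estimator is computationally efficient.

## 5 Outlook

Two questions remain open. The first is the optimal rate for structured classes whose rough part is itself unknown. The second is the rate for $k=d-1$ and $\alpha>1$ when the latent distribution is known, since our volume-preserving construction needs two free directions.

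**Conclusion.** Constraining the mechanism, as considered in [4], can turn an invariant predictor into a causal representation. We have determined the best accuracy that this strategy allows on Hölder classes. With fewer targets than latent variables, the optimal exponent depends on the dimension and on the smoothness of the mechanism and the mixing, and one target already achieves it.

## A Proof of Lemma 3

**Smoothness.** The bumps at level $j$ have disjoint supports. The derivatives of order $q$ of that level are therefore bounded by $C\eta2^{j(q-\alpha)}$, which is summable for $q\le\lfloor\alpha\rfloor$. For $q=\lfloor\alpha\rfloor$,
$$\sum_j2^{j(q-\alpha)}\min(1,2^j|z-z'|)\le C|z-z'|^{\alpha-q},$$
since $0<\alpha-q<1$. Thus $\|F-f_0\|_\alpha\le C\eta$ for every choice of signs.

**Cells and blocks.** Fix $t=2^{-j}$. A *cell* is a cube $t(m+[-\frac12,\frac12]^d)$ with $m\in\mathbb Z^d$. A *$q$-block* is a cube made of $q^d$ cells. The autocorrelation $\Gamma(w)=\int\psi(w+y)\psi(y)\,dy$ is supported in $B(0,1/2)$, and $\Gamma(0)=1$. On the cell with centre $tm$,
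$$W_tF(z)=\eta t^\alpha\xi_{j,m}\Gamma(z/t-m)+(\text{terms involving no level-}j\text{ sign}).\tag{9}$$

**Roughness.** Since $\Gamma$ is nonzero and compactly supported, $c_\Gamma=\min_{|v|=1}\|v\cdot\nabla\Gamma\|_{L^2}$ is positive. Fix a unit vector $v$, and condition on the signs at all levels other than $j$. Call a cell *good* if the root mean square of $t^{1-\alpha}v\cdot\nabla W_tF$ on it is at least $\eta c_\Gamma$.

By (9) and the triangle inequality, at least one of the two values of a cell's sign makes it good. Cells are thus good independently, each with probability at least $1/2$. By Hoeffding's inequality, at least a quarter of the cells of a given $q$-block are good, except with probability $e^{-q^d/8}$. The root mean square over such a block is at least $\eta c_\Gamma/2$.

By (3), this root mean square is Lipschitz in $v$, with a deterministic constant. A fixed finite net of directions therefore gives the lower bound $\eta c_\Gamma/4$ for all $v$.

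Every ball in Definition 2 contains a $q$-block of comparable volume with $q\ge cj$. There are at most $C2^{j(d+1)}$ blocks in $\{|z|\le L+1\}$. Since $d\ge2$,
$$\sum_j2^{j(d+1)}e^{-cj^d}<\infty.$$
The Borel–Cantelli lemma shows that $F$ is almost surely rough.

**Rigidity.** At level $j$, consider the pairs $(Q,\Lambda)$ such that $Q$ is a $j$-block meeting $\{|z|\le L\}$, $\Lambda$ is an affine map with coefficients in $t^2\mathbb Z\cap[-j,j]$, and $\Lambda(Q)\cap Q=\emptyset$. There are at most $2^{Cj}$ such pairs. Call a pair a *match* if
$$|W_t(F\circ\Lambda-F)(tm)|<\eta t^\alpha$$
at all $j^d$ cell centres $tm$ of $Q$.

Condition on all signs except the level-$j$ signs in $Q$. This fixes $F$ on $\Lambda(Q)$, and hence fixes each $W_t(F\circ\Lambda)(tm)$. By (9), at most one value of each remaining sign satisfies the corresponding inequality. A pair is therefore a match with probability at most $2^{-j^d}$. By Borel–Cantelli, almost surely only finitely many levels have a match.

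Now suppose that $\varphi\ne\varphi'$ and $F\circ\varphi'-F\circ\varphi\in C^a$, where we may take $\alpha<a\le\beta$. Choose an interior point $x_0$ where the encoders differ. Near $z_0=\varphi(x_0)$, the map $\Psi=\varphi'\circ\varphi^{-1}$ is $C^\beta$ and $F\circ\Psi-F$ is $C^a$. Also $\Psi(z_0)\ne z_0$.

For large $j$, choose a $j$-block $Q$ containing $z_0$. Obtain $\Lambda$ by rounding the coefficients of the tangent map of $\Psi$ at $z_0$ to multiples of $t^2$. Then $(Q,\Lambda)$ is one of the pairs above, and on $Q$,
$$|\Lambda-\Psi|\le Ct^2+C(jt)^{\min(\beta,2)}=o(t).$$

Let $w$ be a cell centre of $Q$. By (3), $W_t(F\circ\Psi-F)(w)=O(t^a)$. Write $F=\Pi+E$, where $\Pi$ is the Taylor polynomial of degree $\lfloor\alpha\rfloor$ at $\Psi(w)$. By (3) again, $W_t(\Pi\circ\Lambda-\Pi\circ\Psi)(w)=O(t^\beta)$. Within distance $Ct$ of $\Psi(w)$, we have
$$|E(z)-E(z')|\le Ct^\alpha(|z-z'|/t)^{\min(\alpha,1)},$$
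so $W_t(E\circ\Lambda-E\circ\Psi)(w)=o(t^\alpha)$.

Adding these three bounds gives $W_t(F\circ\Lambda-F)(w)=o(t^\alpha)$, uniformly in $w$. Every large level then has a match. This has probability zero, so $F$ is almost surely rigid. ∎

## B Detailed related work

**Representations from prediction.** The model and the question come from Bing et al. [4], and Theorem 1 is an elementary extension of their argument for linear mechanisms. Sevetlidis [15] studies which properties of a representation are shared by all factorizations of a predictor. Lachapelle et al. [10] obtain identifiability from many sparse linear tasks, and Park et al. [13] treat rich families of sparse nonlinear tasks. Ahuja et al. [1] identify the representation from one linear task, assuming i.i.d. latent variables with polynomial log-density and a polynomial log-Jacobian. These are identifiability results without minimax rates. Lee et al. [11] give finite-sample guarantees for a linear decoder. Measure-preserving maps are a classical obstruction in nonlinear ICA [8], and we use that idea after Theorem 2.

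**Composite functions.** Juditsky et al. [9] and Schmidt-Hieber [14] obtain rates for estimating a composition, whereas we estimate its inner map. For $\alpha<1$, our rate is the $1/\alpha$-th power of the regression rate for the effective smoothness $\alpha\beta$ familiar from that literature. For $\alpha>1$, the exponent $\beta/(\beta+1-\alpha)$ comes from a different effect, motion along approximate level sets.

**Deformations and templates.** The invisibility of motion along level sets is the aperture problem of optical flow [7]. The idea that roughness can reveal a deformation also has precedents. Anderes and Chatterjee [2] consistently recover a planar deformation from one realization of an isotropic Gaussian field. Arias-Castro and Zheng [3] obtain rates faster than $n^{-1/2}$ for the shift of a known non-smooth template on the line. Theorems 2 and 3 treat nonparametric deformations under noise in every dimension $d\ge2$, and optimize over the template.

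**Techniques.** Smoothing to compensate for a loss of derivatives, as in Lemma 2, goes back to Nash [12]. The logarithmic cost of learning many noisy bits with adaptive queries is familiar from noisy decision trees [5]. The perturbation (4) is a standard type of random wavelet series, and the estimator in Theorem 3 is of minimum-distance type.
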